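# Eigen-decomposition of the Discrete Double-Curl Operator with Fourteen Bravais Lattices: A Short Proof by Plane Waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Li, Li, Lin, Lin and Tian discretized the Maxwell eigenvalue problem by Yee's scheme on a cuboid working cell, and found an explicit eigen-decomposition $\mathcal A=\mathcal Q_r\Lambda_r\mathcal Q_r^*$ of the discrete double-curl operator for all 14 Bravais lattices. We give a short, self-contained proof of this theorem, with the same $\mathcal Q_r$ and $\Lambda_r$. As in the main text of their paper, each lattice vector is rounded to the grid once. The discrete Bloch condition is then a single quasi-periodicity relation with a triangular integer period matrix. The plane waves satisfying it diagonalize all three partial derivative operators at once, and one cross product handles the remaining $3\times3$ blocks. The proof uses no companion matrices, no commutation lemma and no case analysis of the lattice. It holds for every grid size and every real Bloch vector, including the center of the Brillouin zone, where the rank of $\mathcal A$ drops by two.

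## 1. Introduction

A photonic crystal (PhC) is a periodic dielectric medium, and its band structure tells which frequencies can propagate in it. For constant permeability $\mu_0$ and positive diagonal permittivity $\varepsilon$, the band structure is found by solving the Maxwell eigenvalue problem

$$\nabla\times\nabla\times\boldsymbol E=\lambda\varepsilon\boldsymbol E,\qquad \nabla\cdot(\varepsilon\boldsymbol E)=0,\qquad \lambda=\mu_0\omega^2, \tag{1}$$

subject to the Bloch condition (BC)

$$\boldsymbol E(\mathbf x+\mathbf a_\ell)=e^{\imath2\pi\mathbf k\cdot\mathbf a_\ell}\boldsymbol E(\mathbf x),\qquad \ell=1,2,3. \tag{2}$$

Here $\mathbf a_1,\mathbf a_2,\mathbf a_3$ are the lattice translation vectors and $2\pi\mathbf k$ is the Bloch vector. Yee's scheme [6] turns (1) into a generalized eigenvalue problem (GEP) $\mathcal AE=\lambda\mathcal BE$. At least a third of its eigenvalues are zero, while the wanted ones are the smallest positive ones. The nullspace free method removes this obstacle, provided that an explicit eigen-decomposition of $\mathcal A$ is available.

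Such decompositions were first obtained for the simple cubic and face-centered cubic lattices [4, 5]. They were extended to all Bravais lattices in [3], by a lengthy calculation, and in [1], whose main result [1, Theorem 5] is the subject of this paper. The proof in [1] treats the three directions in turn, using (block) companion matrices and commutation relations. It then reduces a skew-symmetric matrix by a Householder transformation and a determinant identity. It is carried out for one configuration of lattice vectors, out of sixteen. The later journal treatment [2] is, according to its abstract, organized around a hierarchy of companion matrices. We have not consulted its full text, and our equation-level comparisons refer to [1].

Our argument starts from the plane waves that satisfy the discrete BC, and needs no recursion over directions. Its tools are classical. Fourier analysis with an integer period matrix is standard in signal processing and crystallography [7, 8], and it underlies local Fourier analysis on general lattices [9]. Fourier bases are also used for band structures on grids aligned with the lattice vectors [10, 11]. There the period matrix is diagonal, and for oblique lattices the discrete operators differ from those of [1]. Our contribution is to bring the matrices of [1], in all configurations, under this one description, and to derive its eigenvectors directly. The theorem itself is due to [1].

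The paper is arranged as follows.

- In Sec. 2 we write the discrete BC as a single relation.
- In Sec. 3 we state the matrices of [1] and check that they are forward differences.
- In Sec. 4 we diagonalize them simultaneously.
- In Sec. 5 we prove $\mathcal A=\mathcal Q_r\Lambda_r\mathcal Q_r^*$ with $\mathcal Q_r^*\mathcal Q_r=I_{2n}$.
- In Sec. 6 we recover the nullspace free problem and the fast multiplication.
- In Sec. 7 we conclude. Appendix A matches our formulas with the sixteen cases of [1].

We write $\xi(\theta)=e^{\imath2\pi\theta}$. The symbols $A^\top$, $\overline A$ and $A^*$ denote the transpose, conjugate and conjugate transpose, $\otimes$ is the Kronecker product, and $e_\ell$ is a standard unit vector. The cross product on $\mathbb C^3$ is the bilinear one, without conjugation.

## 2. Lattice translation vectors and BC (2) within the working cell

Every Bravais lattice has an orthonormal frame in which $[\mathbf a_1,\mathbf a_2,\mathbf a_3]=(a_{ij})$ is upper triangular with positive diagonal. The working cell is $[0,a_{11})\times[0,a_{22})\times[0,a_{33})$. Choose positive integers $n_1,n_2,n_3$, and put $n=n_1n_2n_3$, $\delta_\ell=a_{\ell\ell}/n_\ell$ and $\kappa_\ell=\mathbf k\cdot\mathbf a_\ell$. Measured in grid steps and rounded down, the lattice vectors become the columns of

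$$M=\begin{bmatrix}n_1&m_1&m_2\\0&n_2&m_3\\0&0&n_3\end{bmatrix},\qquad m_1=\Big\lfloor\frac{a_{12}}{\delta_1}\Big\rfloor,\quad m_2=\Big\lfloor\frac{a_{13}}{\delta_1}\Big\rfloor,\quad m_3=\Big\lfloor\frac{a_{23}}{\delta_2}\Big\rfloor. \tag{3}$$

From now on $m_1,m_2,m_3$ are arbitrary integers, of either sign, the $\delta_\ell$ are arbitrary positive numbers, and $\boldsymbol\kappa=(\kappa_1,\kappa_2,\kappa_3)\in\mathbb R^3$ is arbitrary. All 14 lattices are therefore treated together.

We call $f:\mathbb Z^3\to\mathbb C$ a *Bloch function* if

$$f(\mathbf p+M\mathbf z)=\xi(\boldsymbol\kappa\cdot\mathbf z)\,f(\mathbf p)\qquad\text{for all }\mathbf p,\mathbf z\in\mathbb Z^3. \tag{4}$$

This is the discrete form of BC (2) for each field component on its own staggered grid. The vector $\operatorname{vec}(f)\in\mathbb C^n$ lists the values $f(\mathbf p)$ for $0\le p_\ell<n_\ell$, with $p_1$ varying fastest and $p_3$ slowest.

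## 3. Matrix representation of the discretized single-curl

**Part I. Boundary blocks.** For an integer $m=tn_1+\rho$ with $0\le\rho<n_1$, let

$$R(m)=\xi(-t\kappa_1)\begin{bmatrix}0&\xi(-\kappa_1)I_\rho\\ I_{n_1-\rho}&0\end{bmatrix}.$$

Write $m_3=sn_2+r$ with $0\le r<n_2$, put $R_\sigma=\xi(-\sigma\kappa_2)R(m_2-\sigma m_1)$ for $\sigma\in\mathbb Z$, and define

$$J_2=R(m_1),\qquad J_3=\begin{bmatrix}0&I_r\otimes R_{s+1}\\ I_{n_2-r}\otimes R_s&0\end{bmatrix}. \tag{5}$$

For $0\le m_1\le m_2<n_1$ and $0\le m_3<n_2$, these are literally [1, (20) and (32)]. The other configurations of [1] are read off from (5) in Appendix A.

**Part II. Discrete partial derivatives.** As in [1], set

$$K_1=\begin{bmatrix}0&I_{n_1-1}\\ \xi(\kappa_1)&0\end{bmatrix},\quad K_2=\begin{bmatrix}0&I_{n_1(n_2-1)}\\ \xi(\kappa_2)J_2&0\end{bmatrix},\quad K_3=\begin{bmatrix}0&I_{n_1n_2(n_3-1)}\\ \xi(\kappa_3)J_3&0\end{bmatrix},$$

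$$S_1=I_{n_2n_3}\otimes K_1,\qquad S_2=I_{n_3}\otimes K_2,\qquad S_3=K_3,\qquad C_\ell=(S_\ell-I_n)/\delta_\ell .$$

**Part III. Discrete curl.** The single-curl and double-curl operators are

$$\mathcal C=\begin{bmatrix}0&-C_3&C_2\\ C_3&0&-C_1\\ -C_2&C_1&0\end{bmatrix},\qquad \mathcal A=\mathcal C^*\mathcal C. \tag{6}$$

The entries of these matrices are used only in the next lemma, which confirms that $C_\ell$ is the forward difference it was designed to be.

**Lemma 1.** *If $f$ is a Bloch function, then $S_\ell\operatorname{vec}(f)=\operatorname{vec}(f(\cdot+e_\ell))$ for $\ell=1,2,3$.*

*Proof.* Let $f[x,y,z]$ denote the column $(f(x+i,y,z))_{0\le i<n_1}$. The $i$-th entry of $R(m)f[0,y,z]$ is $\xi(-t\kappa_1)f(i-\rho,y,z)$ if $i\ge\rho$, and $\xi(-(t+1)\kappa_1)f(i-\rho+n_1,y,z)$ if $i<\rho$. By (4) both equal $f(i-m,y,z)$. Thus

$$R(m)f[0,y,z]=f[-m,y,z].$$

Now apply $J_3$ to the bottom layer $(f[0,j,0])_{0\le j<n_2}$. With $\sigma=s$ for $j\ge r$ and $\sigma=s+1$ for $j<r$, the $j$-th block of the result is

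$$R_\sigma f[0,j-m_3+\sigma n_2,0]=\xi(-\sigma\kappa_2)f[-m_2+\sigma m_1,\,j-m_3+\sigma n_2,\,0]=f[-m_2,j-m_3,0].$$

The identity block of $K_\ell$ produces $f(\mathbf p+e_\ell)$ for $p_\ell<n_\ell-1$. The last block rows of $K_1,K_2,K_3$ produce, respectively,

$$\begin{aligned}\xi(\kappa_1)f(0,y,z)&=f(n_1,y,z),\\ \xi(\kappa_2)f[-m_1,0,z]&=f[0,n_2,z],\\ \xi(\kappa_3)f[-m_2,j-m_3,0]&=f[0,j,n_3],\end{aligned}$$

by (4). These are the values $f(\mathbf p+e_\ell)$ for $p_\ell=n_\ell-1$. □

## 4. Eigen-decomposition of partial derivative operators

For each of the $n$ integer triples $\mathbf g$ with $1\le g_\ell\le n_\ell$, define

$$\boldsymbol\theta=M^{-\top}(\boldsymbol\kappa+\mathbf g),\qquad f_{\mathbf g}(\mathbf p)=\xi(\boldsymbol\theta\cdot\mathbf p),\qquad \psi_{\mathbf g}=\frac{\operatorname{vec}(f_{\mathbf g})}{\sqrt n},\qquad c_{\mathbf g,\ell}=\frac{\xi(\theta_\ell)-1}{\delta_\ell}. \tag{7}$$

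**Theorem 1.** *The vectors $\psi_{\mathbf g}$ form an orthonormal basis of $\mathbb C^n$, and $C_\ell\psi_{\mathbf g}=c_{\mathbf g,\ell}\,\psi_{\mathbf g}$ for $\ell=1,2,3$.*

*Proof.* Since $\boldsymbol\theta\cdot M\mathbf z=\boldsymbol\kappa\cdot\mathbf z+\mathbf g\cdot\mathbf z$ and $\mathbf g\cdot\mathbf z\in\mathbb Z$, the wave $f_{\mathbf g}$ is a Bloch function. As $f_{\mathbf g}(\mathbf p+e_\ell)=\xi(\theta_\ell)f_{\mathbf g}(\mathbf p)$, Lemma 1 gives the eigenvalue equations.

With $\mathbf d=M^{-\top}(\mathbf g-\mathbf g')$ we have

$$\psi_{\mathbf g'}^*\psi_{\mathbf g}=\prod_{\ell=1}^3\Big(\frac1{n_\ell}\sum_{p=0}^{n_\ell-1}\xi(p\,d_\ell)\Big).$$

This equals $1$ if $\mathbf g=\mathbf g'$. Otherwise, let $\ell$ be the first index with $g_\ell\ne g'_\ell$. Because $M^\top$ is lower triangular, $d_\ell=(g_\ell-g_\ell')/n_\ell$. So $\xi(d_\ell)$ is an $n_\ell$-th root of unity other than $1$, and the $\ell$-th factor vanishes. □

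**Remark 1.** Forward substitution in (7) gives

$$\theta_1=\frac{\kappa_1+g_1}{n_1},\qquad \theta_2=\frac{\kappa_2+g_2-m_1\theta_1}{n_2},\qquad \theta_3=\frac{\kappa_3+g_3-m_2\theta_1-m_3\theta_2}{n_3}. \tag{8}$$

For $\mathbf g=(i,j,k)$ these are the numbers $\theta_{\mathbf a_1}+i/n_1$, $\theta_{\hat{\mathbf a}_2,i}+j/n_2$ and $\theta_{\hat{\mathbf a}_3,ij}+k/n_3$ of [1]. Since $f_{\mathbf g}(\mathbf p)=\prod_\ell\xi(\theta_\ell p_\ell)$, the vector $\operatorname{vec}(f_{\mathbf g})$ is the Kronecker product $Z_{ijk}\otimes Y_{ij}\otimes X_i$ found there. We order the triples $\mathbf g$ lexicographically, so that $T=[\psi_{\mathbf g}]_{\mathbf g}$ is the matrix [1, (45)]. Theorem 1 thus contains [1, Theorems 1–3 and (46)].

## 5. Eigen-decomposition of $\mathcal A$

For $c\in\mathbb C^3$, let $L(c)$ be the skew-symmetric matrix with $L(c)x=c\times x$. The vector $v$ below is a column of the Householder matrix used in [1]. Completing it by a conjugated cross product is the usual way to build a matrix in $SU(3)$.

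**Lemma 2.** *Let $0\ne c\in\mathbb C^3$ and $\beta=\pm\|c\|_2$ with $\beta\ne c_1$. Put*

$$u=\frac c\beta,\qquad \tau=\frac{\overline{u}_2}{1-\overline{u}_1},\qquad v=e_2+\tau(e_1-u),\qquad w=\overline{u\times v}.$$

*Then $[u,v,w]$ is unitary and*

$$L(c)=\beta\,(\overline w\,v^*-\overline v\,w^*). \tag{9}$$

*Proof.* We have $\|u\|_2=1$ and $u^*v=\overline u_2+\tau(\overline u_1-1)=0$. Both sides of $v+\tau u=e_2+\tau e_1$ are therefore orthogonal sums, and comparing norms gives $\|v\|_2=1$. Since $w^*=(u\times v)^\top$, the vector $w$ is orthogonal to $u$ and $v$. The identity $x\times(y\times z)=(x^\top z)y-(x^\top y)z$ gives

$$u\times w=u\times(\overline u\times\overline v)=-\overline v,\qquad\text{and hence}\qquad \|w\|_2^2=w^\top(u\times v)=-v^\top(u\times w)=1 .$$

So $u,v,w$ is an orthonormal basis. The matrix $L(c)$ maps it to $0,\ \beta\overline w,\ -\beta\overline v$, which is (9). □

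Let $c_{\mathbf g}=(c_{\mathbf g,1},c_{\mathbf g,2},c_{\mathbf g,3})^\top$. If $c_{\mathbf g}\neq0$, let $\beta_{\mathbf g},u_{\mathbf g},v_{\mathbf g},w_{\mathbf g}$ be given by Lemma 2, with any admissible sign. The plus sign is always admissible, because $\Re c_{\mathbf g,1}\le0$. If $c_{\mathbf g}=0$, put $\beta_{\mathbf g}=0$ and $[u_{\mathbf g},v_{\mathbf g},w_{\mathbf g}]=I_3$, so that (9) still holds. In either case

$$\beta_{\mathbf g}^2=\sum_{\ell=1}^3\frac{4\sin^2(\pi\theta_\ell)}{\delta_\ell^2}.$$

**Theorem 2** (cf. [1, Theorem 5]). *Let $\mathcal A$ be given by (5)–(6), for any positive integers $n_\ell$, spacings $\delta_\ell>0$, integers $m_1,m_2,m_3$ and $\boldsymbol\kappa\in\mathbb R^3$. Put*

$$\begin{aligned}\mathcal Q_r&=[\,v_{\mathbf g}\otimes\psi_{\mathbf g},\ w_{\mathbf g}\otimes\psi_{\mathbf g}\,]_{\mathbf g}\in\mathbb C^{3n\times2n},\\ \mathcal Q_0&=[\,u_{\mathbf g}\otimes\psi_{\mathbf g}\,]_{\mathbf g}\in\mathbb C^{3n\times n},\\ \Lambda_r&=\textstyle\bigoplus_{\mathbf g}\beta_{\mathbf g}^2I_2 .\end{aligned}$$

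*Then $[\mathcal Q_0,\mathcal Q_r]$ is unitary and*

$$\mathcal A=\mathcal Q_r\Lambda_r\mathcal Q_r^*,\qquad \mathcal Q_r^*\mathcal Q_r=I_{2n}. \tag{10}$$

*If $\boldsymbol\kappa\notin\mathbb Z^3$, then $\Lambda_r>0$ and the columns of $\mathcal Q_0$ span the nullspace of $\mathcal A$. If $\boldsymbol\kappa\in\mathbb Z^3$, then exactly one $\beta_{\mathbf g}$ vanishes, and $\operatorname{rank}\mathcal A=2n-2$.*

*Proof.* The $3n$ columns are orthonormal by Theorem 1 and Lemma 2. Theorem 1 also says that $C_\ell=\sum_{\mathbf g}c_{\mathbf g,\ell}\psi_{\mathbf g}\psi_{\mathbf g}^*$, so $\mathcal C=\sum_{\mathbf g}L(c_{\mathbf g})\otimes\psi_{\mathbf g}\psi_{\mathbf g}^*$. By (9),

$$\mathcal A=\sum_{\mathbf g}L(c_{\mathbf g})^*L(c_{\mathbf g})\otimes\psi_{\mathbf g}\psi_{\mathbf g}^*=\sum_{\mathbf g}\beta_{\mathbf g}^2\,(v_{\mathbf g}v_{\mathbf g}^*+w_{\mathbf g}w_{\mathbf g}^*)\otimes\psi_{\mathbf g}\psi_{\mathbf g}^*,$$

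which is (10).

Finally, $\beta_{\mathbf g}=0$ if and only if $\boldsymbol\theta\in\mathbb Z^3$, and this forces $\boldsymbol\kappa=M^\top\boldsymbol\theta-\mathbf g\in\mathbb Z^3$. Conversely, if $\boldsymbol\kappa\in\mathbb Z^3$, then (8) determines in turn a unique $g_1$, $g_2$ and $g_3$ making $\theta_1$, $\theta_2$ and $\theta_3$ integers. □

**Remark 2.** Written out, the vectors of Lemma 2 are

$$v=(\tau(1-u_1),\ 1-\tau u_2,\ -\tau u_3)^\top,\qquad \overline w=(-u_3,\ \tau u_3,\ u_1-\tau u_2)^\top .$$

Substituting $u=c/\beta$ and $\tau=\overline c_2/(\beta-\overline c_1)$ shows that $\overline v$ and $\overline w$ are [1, (51b) and (51c)]. The sign of $\beta$ chosen in [1] is admissible, so (9) is [1, Theorem 4].

The perfect shuffle $P$ of [1] has the columns $e_1\otimes e_h,\ e_2\otimes e_h,\ e_3\otimes e_h$ for $h=1,\dots,n$. Hence

$$\mathcal Q_r=(I_3\otimes T)\,P\,\Big(\bigoplus_{\mathbf g}\,[v_{\mathbf g},w_{\mathbf g}]\Big),$$

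and (10) is exactly the factorization of [1, Theorem 5]. The formulas of [1] require $c_{\mathbf g}\ne0$, so they omit one mode when $\boldsymbol\kappa\in\mathbb Z^3$.

## 6. The nullspace free eigenvalue problem

We briefly verify the two computational consequences drawn in [1, 4]. Let $\mathcal B$ be positive diagonal. If $\boldsymbol\kappa\in\mathbb Z^3$, delete the two zero diagonal entries of $\Lambda_r$ and the corresponding columns of $\mathcal Q_r$.

Then $F=\mathcal Q_r\Lambda_r^{1/2}$ has full column rank and $\mathcal A=FF^*$. So $\mathcal A_r=F^*\mathcal B^{-1}F$ is positive definite. For $\lambda>0$, direct substitution shows that

$$E=\mathcal B^{-1}F\widetilde E,\qquad \widetilde E=F^*E/\lambda$$

are mutually inverse maps between the solutions of $\mathcal A_r\widetilde E=\lambda\widetilde E$ and those of $\mathcal AE=\lambda\mathcal BE$. Thus $\mathcal A_r$ has precisely the positive eigenvalues of the GEP, with their multiplicities.

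Up to $\mathcal O(n)$ operations, applying $\mathcal Q_r$ amounts to three products

$$(Tq)(\mathbf p)=\frac1{\sqrt n}\sum_{g_1}\xi(\theta_1p_1)\sum_{g_2}\xi(\theta_2p_2)\sum_{g_3}\xi(\theta_3p_3)\,q_{\mathbf g}.$$

By (8), $\theta_\ell-g_\ell/n_\ell$ depends only on the indices preceding $g_\ell$. Each sum, starting with the innermost, is therefore a batch of discrete Fourier transforms of length $n_\ell$ followed by a diagonal scaling. With the FFT, $Tq$ costs $\mathcal O(n\log n)$ operations. Taking the adjoint steps in reverse order gives the same bound for $T^*$.

## 7. Conclusion

In the discretization of [1], the lattice enters the difference operators only through the grid spacings, the Bloch phases and the integer matrix $M$. The solutions of $M^\top\boldsymbol\theta=\boldsymbol\kappa+\mathbf g$ give the common eigenvectors of $C_1,C_2,C_3$, and each of them carries two transverse polarizations. These polarized plane waves are the columns of $\mathcal Q_r$. The commutativity of the $C_\ell$ and the Kronecker structure of their eigenvectors follow as consequences.

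## Appendix A. Matrices $J_2$ and $J_3$ in the sixteen cases of [1]

This appendix only compares notation. It is not used in Secs. 2–6.

In [1] the shifts are stored as nonnegative remainders, and the quotients are recorded by a division into cases. The two forms of $J_2$ in [1, (C.2)] are $R(m_1)$ with quotient $t=0$ and $t=-1$.

For $J_3$, write

$$m_2-sm_1=tn_1+\rho,\qquad m_2-(s+1)m_1=t'n_1+\rho' .$$

Then (5) becomes [1, (C.21)], with $\rho,r,\rho'$ in place of the block sizes called $m_2,m_3,m_4$ there, and with

$$\mathbf t_1=-t\mathbf a_1-s\mathbf a_2,\qquad \mathbf t_2=\mathbf t_1-\mathbf a_1,\qquad \mathbf t_4=-t'\mathbf a_1-(s+1)\mathbf a_2,\qquad \mathbf t_3=\mathbf t_4-\mathbf a_1 .$$

The translations in [1, (C.3)–(C.18)] correspond to the following values of $(t,t')$.

| Category | $s$ | (i) | (ii) | (iii) | (iv) |
|---|---|---|---|---|---|
| 1 | $0$ | $(0,0)$ | $(0,-1)$ | $(0,0)$ | $(0,1)$ |
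| 2 | $0$ | $(-1,-1)$ | $(-1,-2)$ | $(-1,-1)$ | $(-1,0)$ |
| 3 | $-1$ | $(-1,-1)$ | $(0,-1)$ | $(-1,-1)$ | $(-2,-1)$ |
| 4 | $-1$ | $(0,0)$ | $(1,0)$ | $(0,0)$ | $(-1,0)$ |

The cases are understood to be selected by the rounded shifts. Borderline cases cause no ambiguity, since the formula for $R(m)$ gives the same matrix for $(t,\rho)=(t,0)$ and $(t-1,n_1)$. The other thirteen Bravais lattices are special choices of $\mathbf a_1,\mathbf a_2,\mathbf a_3$.

In (5), the arguments of $R$ in the two blocks of $J_3$ differ by exactly $m_1$, as prescribed in [1, (26)]. Formula [1, (C.20)] instead describes $m_4$ as a separately rounded length, which can differ from this by one. The convention of [1, (26)] is necessary for the simultaneous diagonalization, as we now show.

Suppose that $0<r<n_2$ and that the argument in the upper block is changed by $d$, with $0<|d|<n_1$. Since $R(m)=K_1^{-m}$, this replaces $J_3$ by $DJ_3$, where $D=(I_r\otimes R(d))\oplus I$. By Theorem 1, $S_2$ and $S_3$ commute, so the invertible matrix $J_3$ commutes with $K_2$. But $D$ does not commute with $K_2$: in block position $(r-1,r)$, counted from zero, $DK_2$ has $R(d)\neq I$ and $K_2D$ has $I$. Hence $C_2$ and the modified $C_3$ would not commute, and would have no common eigenbasis.
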